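# Calibrating Before the Auction: Tight Bounds for Recommendations with Unknown Sponsored Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated recommender trades item quality against the Hellinger overlap between a list's class distribution and a target. Existing algorithms for lists with sponsored items take the sponsors as input, although an auction may select them only when the page is served. We determine the cost of choosing the organic items first, assuming that sponsors come from outside the organic catalog.

When the sponsored slots are known, some menu of $N$ organic lists contains, for every auction outcome, a list with ratio $\cos^2(\pi/8)-\sin^2(\pi/8)/N$. This is exactly optimal for every odd $N$. When the slots are unknown, menus of size polynomial in the list length achieve $\cos^2(\pi/8)-\epsilon$ for fixed $\epsilon$, while a single ranking guarantees no constant. These menus need not be efficiently computable. With known slots, polynomial time gives expected ratio $0.773\ldots-\epsilon$, matching the hardness threshold without sponsors. For lotteries calibrated on average, the optimal ratio with known slots is $2\sqrt2/3$.

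## Introduction

Calibrated recommendation asks that a list represent classes of items, such as genres, in prescribed proportions (Steck 2018). Yuan et al. (2025) add the requirement that the list contain given sponsored items. They obtain a $1/(2+\epsilon)$-approximation and also study lotteries over lists.

Their algorithm starts after the auction has chosen the sponsors, and its reported running times are measured in minutes. A platform would prefer to prepare the organic items in advance. The danger is that the sponsors may then supply exactly the classes on which the organic items were spent. This leads to the question: *"How much is lost by calibrating before the sponsors are known?"*

Let $k$ be the list length and $m$ the number of classes, and put

$$\rho=\cos^2\frac{\pi}{8}=\frac{2+\sqrt2}{4}\approx0.854,\qquad \rho_N=\rho-\frac{1-\rho}{N},\qquad \alpha=\frac1e\sum_{j\ge1}\frac{\sqrt j}{j!}\approx0.773 .$$

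We assume nonnegative scores, nonincreasing position weights, and sponsors outside the organic catalog. Our contributions are as follows.

1. **An exact trade-off.** With known sponsored slots, a menu of $N$ prepared lists guarantees $\rho_N$, and no larger ratio is possible for odd $N$ (Theorems 1 and 4). One list gives $1/\sqrt2\approx0.707$, and three give $0.805$.

2. **A sharp threshold for unknown slots.** A menu of $(k/\epsilon)^{O(1/\epsilon)}$ lists guarantees $\rho-\epsilon$ for all sponsors and placements (Theorem 2). Exceeding $\rho$ by a constant can require exponentially many items in $m$ (Theorem 5). If the auction dictates the slots, a single ranking can lose a polylogarithmic factor in $k$ (Theorem 6).

3. **No loss in polynomial time.** Items 1 and 2 place no limit on computation. With known slots and fixed $\epsilon$, a polynomial-time algorithm that never sees the sponsors has expected ratio $\alpha-\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $\alpha$ cannot be improved even when there are no sponsors (Theorem 3).

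4. **Lotteries.** With known slots, one should ignore the sponsors and multiply the calibration term by $2/3$. This guarantees $2\sqrt2/3\approx0.943$, which is optimal (Theorem 7).

## Related Works

Two lines of research are closest to ours. The first optimizes calibration with all items known. The second chooses a set before unknown elements are added to it.

**Calibrated Recommendation.** Kleinberg, Ryu, and Tardos (2023) give a $(1-1/e)$-approximation with decaying attention and no sponsors. Yuan et al. (2025) treat known sponsors. Without position weights, the constant $\alpha$ arises in the decoupling method of Makarychev and Sviridenko (2014). Barman, Fawzi, and Fermé (2020) show that it is the approximation threshold for square-root coverage.

**Optimization Before Unknown Additions.** Dütting et al. (2024) introduce addition-robust submodular maximization under a cardinality constraint. For coverage functions they obtain the tight ratios $1/2$ for deterministic algorithms and $3/4$ for randomized ones. Fu, Zhang, and Tao (2026) reach $1-1/e-\epsilon$ for coverage in polynomial time. With equal position weights our objective is a weighted coverage function, so these are the best earlier bounds we know for our question. We raise them to $1/\sqrt2$, $\rho$, and $\alpha-\epsilon$ for the calibration objective, with arbitrary decaying weights. To our knowledge, the exact dependence on menu size is new even for coverage.

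We borrow several ideas. Lemma 1 is modeled on the two-copy correlation inequality of Dütting et al., and the instances in Theorems 4 and 5 refine their "perfect alignment" example. Local search on an auxiliary potential follows Filmus and Ward (2014). Theorem 3 uses the concave Poisson relaxation of Dughmi, Roughgarden, and Yan (2011), together with a stationarity argument like the one Fu et al. use for coverage.

| Notation | Description |
|---|---|
| $\mathcal I,\ \mathcal G$ | $n$ organic items, $m$ classes |
| $p,\ q_i$ | Target distribution, class distribution of item $i$ |
| $v$ | Weights of the organic slots |
| $r$ | Class exposure supplied by the sponsors |
| $s,\ f$ | Quality term, calibration term |
| $z_{v,r},\ Z_{v,r}$ | Utility of an organic list, its maximum |

Table 1: Notation.

## Preliminaries and Problem Statement

### Preliminary: Quality and Calibration

Each item $i$ has a score $s_i\ge0$ and a distribution $q_i$ over $\mathcal G$. The slots have weights $w_1\ge\dots\ge w_k>0$ that sum to one. The catalog $\mathcal I$ contains $n\ge k$ organic items. Fix a trade-off parameter $\lambda\in[0,1]$. For a sequence $A$ of distinct items and a vector $a\in\mathbb R_{\ge0}^{\mathcal G}$, let

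$$s(A)=(1-\lambda)\sum_{i\in A}s_i,\qquad f(a)=\lambda\sum_{g\in\mathcal G}\sqrt{p(g)\,a(g)}.$$

The function $f$ is monotone, concave, and subadditive, and $f(ca)=\sqrt c\,f(a)$. The identity $\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty})t^{-3/2}dt$ gives a nonnegative measure $\nu$ on pairs $(g,t)$ such that

$$f(a)=\int\bigl(1-e^{-ta(g)}\bigr)\,d\nu(g,t).\tag{1}$$

We also use a thinning bound. If $b^-$ is a random vector with $0\le b^-\le b$ and $\mathbb E\,b^-\ge\eta b$ for some $\eta\le 1$, then for every $r\ge0$,

$$\mathbb E f(b^-+r)\ge\eta f(b+r).\tag{2}$$

This follows in each class from $\sqrt y\ge y/\sqrt Y$ for $0\le y\le Y$.

### Problem Formulation

Given a set $\mathcal I^s$ of sponsors, Yuan et al. (2025) study the following problem.

> **P.0** Maximize $s(\pi)+f\bigl(\sum_j w_jq_{\pi_j}\bigr)$ over lists $\pi$ of $k$ distinct items that include $\mathcal I^s$.

We assume that $\mathcal I^s$ is disjoint from $\mathcal I$. The sponsors are otherwise arbitrary.

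The *layout* is the set of slots left for organic items. Write their weights as $v=(v_1\ge\dots\ge v_\ell)$. An *organic list* $A$ is a sequence of $\ell$ distinct items of $\mathcal I$, and its exposure is $q_v(A)=\sum_jv_jq_{A_j}$. Once placed, the sponsors supply an exposure vector $r\ge0$. Define

$$z_{v,r}(A)=s(A)+f(q_v(A)+r),\qquad Z_{v,r}=\max_Bz_{v,r}(B).$$

The sponsors' scores add the same nonnegative constant to every list. This only improves ratios, so we omit it. We drop the subscript $v$ when the layout is fixed.

> **P.1** Given $v$ but not $r$, choose a menu $A_1,\dots,A_N$ of organic lists, with repetitions allowed, to maximize $\inf_{r}\max_i z_r(A_i)/Z_r$.

Our positive results for a fixed layout hold for every nonincreasing $v\ge0$ and every $r\ge0$. For randomized algorithms, the sponsors are chosen independently of the algorithm's coin flips.

## Approximation Algorithms

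### Phase 1: Building the Menu

A good menu needs lists that are individually strong and that emphasize different classes. We reward both properties by scoring pairs of lists. With $a_i=q(A_i)$, define

$$\Psi(A_1,\dots,A_N)=(N+1)\sum_{i}s(A_i)+\sum_{i\le j}f(a_i+a_j).\tag{3}$$

### Phase 2: Serving a List

After the auction, only $N$ evaluations of the objective remain.

> **Algorithm 1: Menu for unknown sponsors**
>
> **Phase 1 (before the auction).** Start with any $N$ organic lists. While replacing one of them by some organic list increases $\Psi$, make that replacement.
>
> **Phase 2 (after the auction).** Show the menu list that maximizes $z_r$.

Phase 1 terminates because there are finitely many menus. We do not claim that it runs in polynomial time.

**Example:** Take $\lambda=1$, two equally desired classes, and one organic item for each class. There are two slots of equal weight, one of them sponsored. For $N=1$, a sponsor from the chosen item's class leaves utility $1/\sqrt2$, while the other item would give $1$. For $N=2$, repeating one item gives $\Psi=3/\sqrt2$ and using both gives $\Psi=1+\sqrt2$. The algorithm therefore keeps both.

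### Performance Analysis

The next lemma bounds the effect of the unknown vector $r$ by quantities that appear in $\Psi$.

**Lemma 1.** *Let $X,X'$ be independent, identically distributed nonnegative vectors with finite support. For all $b,r\ge0$,*

$$\mathbb Ef(X+r)+\mathbb Ef(X+b)-\mathbb Ef(X+X')\ge\rho f(b+r).$$

*Proof:* Fix $(g,t)$ and put $x=\mathbb Ee^{-tX(g)}$, $\beta=e^{-tb(g)}$, and $\gamma=e^{-tr(g)}$. Since $(1-\beta)(1-\gamma)\ge0$, we have $\beta+\gamma\le1+\beta\gamma$. Under (1), the integrand of the left side is

$$1+x^2-x(\beta+\gamma)\ \ge\ 1-\frac{(\beta+\gamma)^2}4\ \ge\ 1-\frac{(1+\beta\gamma)^2}4=\frac{1-\beta\gamma}2+\frac{1-\beta^2\gamma^2}4 .$$

The last expression integrates to $\frac12f(b+r)+\frac14f(2(b+r))=\rho f(b+r)$. □

**Theorem 1.** *Fix the layout and $N\ge1$. For every $r\ge0$ and every organic list $B$, the menu of Algorithm 1 satisfies*

$$\frac1N\sum_{i=1}^Nz_r(A_i)\ge s(B)+\rho_N\,f(q(B)+r).$$

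*In particular, its best list has utility at least $\rho_NZ_r$.*

*Proof:* Put $A_0=B$ and $a_0=q(B)$, and let $D_i=\sum_{j=0}^Nf(a_i+a_j)$. Evaluate (3) on all $N+1$ lists, keeping the coefficient $N+1$. Removing $A_i$ lowers this value by $(N+1)s(A_i)+D_i$.

Removing $A_0$ leaves the menu. Removing another list leaves a menu obtained by one replacement. Local optimality therefore gives

$$D_0-D_i\le(N+1)\bigl(s(A_i)-s(B)\bigr),\qquad i=1,\dots,N.\tag{4}$$

Apply Lemma 1 with $X$ uniform on $a_0,\dots,a_N$ and $b=a_0$. Multiplying by $N+1$ gives

$$\sum_{i=0}^Nf(a_i+r)+\frac1{N+1}\sum_{i=1}^N(D_0-D_i)\ge(N+1)\rho f(a_0+r).$$

Substitute (4) and move the term $f(a_0+r)$ to the right. Since $(N+1)\rho-1=N\rho_N$, the claim follows. □

The bound holds for the menu's average, so a uniformly random menu list has expected ratio $\rho_N$. A limit point of these distributions as $N\to\infty$ gives one random list with expected ratio $\rho$.

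**Remark.** The proof uses no structure of the feasible family. For a coverage function, replace vector addition by union, and let $x,\beta,\gamma$ be the probabilities that an element is left uncovered. Lemma 1 then holds with $3/4$ in place of $\rho$. Thus $N$ feasible sets guarantee $\frac34-\frac1{4N}$ against the best feasible set, when the same unknown sets are added to both. The instance of Theorem 4, read as a set system, shows that this is exact for odd $N$.

### Unknown Layouts

In **P.0** the sponsors may occupy any slots, so there are exponentially many layouts. Polynomially many suffice up to a small loss. The proof of the next lemma is in the appendix.

**Lemma 2.** *For each integer $M\ge2$, one can list $(Mk)^{O(M)}$ nonincreasing weight vectors, depending only on $w$ and $M$, with the following property. For every layout $v$, a listed vector $v'\le v$ of the same length satisfies $Z_{v',r}\ge(1-3/M)Z_{v,r}$ for all $r\ge0$.*

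**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a menu of $(k/\epsilon)^{O(1/\epsilon)}$ organic lists that, for every layout $v$ and every $r\ge0$, contains a list with utility at least $(\rho-\epsilon)Z_{v,r}$.*

*Proof:* Let $M=\lceil4/\epsilon\rceil$. Run Algorithm 1 with $N=M$ for each vector of Lemma 2, and take the union of the menus. Given $v$ and $r$, some list $A$ prepared for $v'$ satisfies

$$z_{v,r}(A)\ge z_{v',r}(A)\ge\rho_M(1-3/M)Z_{v,r}\ge(\rho-\epsilon)Z_{v,r}.\qquad\square$$

Apply Theorem 2 to the sponsor placement of an optimal solution of **P.0**. It shows that the catalog can be cut in advance to a *shortlist* of $(k/\epsilon)^{O(1/\epsilon)}$ items, a number independent of $n$ and $m$. For every sponsor set, the shortlist retains a $\rho-\epsilon$ fraction of the optimum of **P.0**.

### Polynomial Time

Under a polynomial time limit, the optimal ratio is the same as if there were no sponsors. The proof is in the appendix.

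**Theorem 3.** *Fix $\epsilon>0$. Given the layout, a randomized polynomial-time algorithm returns an organic list $A$ with $\mathbb Ez_r(A)\ge(\alpha-\epsilon)Z_r$ for every $r\ge0$. Without the layout, it returns a polynomial-size menu whose best list has the same guarantee. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\alpha+\epsilon$, even without sponsors.*

## Performance Evaluation

We evaluate the guarantees on worst-case instances and report no experiments. All instances have $\lambda=1$.

**Impact of Menu Size.** The guarantee of Algorithm 1 is exact already with two slots.

**Theorem 4.** *For odd $N$, there is an instance with two equal-weight slots, one of them sponsored, on which no menu of $N$ lists has ratio above $\rho_N$. Hence for even $N$ the optimal worst-case ratio lies in $[\rho_N,\rho_{N+1}]$.*

*Proof:* The classes are the subsets of $\{1,\dots,N+1\}$ of size $(N+1)/2$, and $p$ is uniform. For each $i\le N+1$, organic item $i$ is uniform on the classes containing $i$. A possible sponsor $\bar\imath$ is uniform on the other classes. The utility of two items is the average, over classes, of the square root of the number of those items supporting the class.

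The menu omits some item $i$. Let the sponsor be $\bar\imath$, so that item $i$ would give utility $1$. For $j\ne i$, a fraction $\theta=(N+1)/(4N)$ of the classes contain $j$ but not $i$, and these are supported twice. Another fraction $\theta$ are unsupported, and the rest are supported once. The utility is $1-(2-\sqrt2)\theta=\rho_N$. For even $N$, add one list to the menu and apply the odd case. □

**Impact of Shortlist Size.** The constant in Theorem 2 cannot be raised by any shortlist size that depends only on $k$.

**Theorem 5.** *For $\epsilon\in(0,1/2)$ and even $m\ge6$, there is an instance with two equal-weight slots and one sponsor on which every shortlist of at most $\epsilon e^{\epsilon^2m}$ items, even a random one, has expected ratio at most $\rho+\epsilon$ against some sponsor.*

*Proof:* Let $p$ be uniform and group the classes into $m/2$ pairs. For each way of choosing one class from every pair, create an organic item uniform on the chosen classes. Draw the sponsor uniformly from the same family of distributions.

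An item that agrees with the sponsor on a fraction $\theta$ of the pairs gives utility $1-(1-1/\sqrt2)\theta$. The optimum is therefore $1$. By Hoeffding's inequality, a fixed item has $\theta<1/2-\epsilon$ with probability at most $e^{-\epsilon^2m}$. So with probability at least $1-\epsilon$, every shortlisted item has $\theta\ge1/2-\epsilon$. The expected utility is at most $\rho+(1-1/\sqrt2)\epsilon+(1-\rho)\epsilon\le\rho+\epsilon$. Averaging gives a fixed sponsor with this bound. □

**Impact of an Unknown Layout.** A simpler system would keep one ranking of $k$ organic items and use its first $\ell$ items, in order, in whichever slots the auction leaves free. Such a system has no constant guarantee. The proof is in the appendix.

**Theorem 6.** *Suppose the auction dictates the layout, and the benchmark $Z_{v,r}$ uses the same layout.*

*(a) Some random ranking has expected ratio at least $1/(6+4\sqrt{\log_2k})$ for every $v$ and $r$.*

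*(b) For infinitely many $k$, there is an instance with $w_j\propto1/j$ on which every random ranking has expected ratio $O((\log k)^{-1/26})$ against some auction outcome.*

The outcomes used in (b) give most slots to sponsors.

## Extension: Randomized Recommendation

Yuan et al. (2025) also consider lotteries whose *average* class distribution is calibrated. Fix the layout. For a lottery $x$ over organic lists, let $s(x)$ and $q(x)$ be the expected score and exposure, and put $z_r(x)=s(x)+f(q(x)+r)$. We solve a problem that does not mention the sponsors.

> **P.2** Maximize $G(x)=s(x)+\frac23f(q(x))$ over lotteries $x$.

The function $G$ depends only on the item–slot marginals, which range over a bipartite assignment polytope. Thus **P.2** is a concave program with $n\ell$ variables. It can be solved to any fixed relative accuracy in polynomial time (Grötschel, Lovász, and Schrijver 1981), and a Birkhoff decomposition recovers the lottery.

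**Lemma 3.** *For $a>0$ and $b,r\ge0$,*

$$\sqrt{a+r}+\frac{b-a}{3\sqrt a}\ge\frac{2\sqrt2}3\sqrt{b+r}.$$

*Proof:* Scale so that $a=1$. Put $u=\sqrt{1+r}\ge1$ and $c=b-1\ge-1$. Since $3u+c>0$, squaring reduces the claim to $u^2+6uc+c^2-8c\ge0$. For $c\ge0$, the left side is at least $(1-c)^2$. For $-1\le c<0$, it equals $(u+3c)^2-8c(1+c)\ge0$. □

**Theorem 7.** *Fix the layout and $\epsilon\in[0,1)$. If $G(x)\ge(1-\epsilon^3)\max G$, then for every $r\ge0$,*

$$z_r(x)\ge\Bigl(\frac{2\sqrt2}3-2\epsilon\Bigr)\max_yz_r(y).$$

*No lottery chosen before the auction guarantees a constant larger than $2\sqrt2/3$ on all instances.*

*Proof:* Let $y$ maximize $z_r$, with value $Z$, and put $b=q(y)$. Note that $\max G\le Z$. For $\eta\in(0,1)$, let $x_\eta=(1-\eta)x+\eta y$ and $a=q(x_\eta)$. By concavity, the derivative of $G(x_\eta)$ in $\eta$ is at most $(G(x_\eta)-G(x))/\eta\le\epsilon^3Z/\eta$. Multiplying by $1-\eta$ gives

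$$s(y)-s(x_\eta)+\lambda\sum_{g:\,a(g)>0}\sqrt{p(g)}\;\frac{b(g)-a(g)}{3\sqrt{a(g)}}\le\frac{\epsilon^3Z}\eta .$$

If $a(g)=0$, then $b(g)=0$. Summing Lemma 3 over the other classes therefore gives

$$z_r(x_\eta)\ge s(y)+\frac{2\sqrt2}3f(b+r)-\frac{\epsilon^3Z}\eta .$$

By subadditivity, $z_r(x_\eta)\le z_r(x)+\sqrt\eta\,Z$. Take $\eta=\epsilon^2$, or let $\eta\to0$ if $\epsilon=0$.

For tightness, use the catalog of Theorem 5 with five equal-weight slots. Fill four slots with sponsors that share one random distribution from that family. Suppose the lottery's item agrees with the sponsors on an expected fraction $\theta$ of the pairs. By concavity, its utility is at most

$$\phi(\theta)=\frac{\sqrt{4+\theta}+\sqrt{1-\theta}}{\sqrt{10}},$$

while the optimum is $\phi(0)$. The mean of $\theta$ over the sponsors is $1/2$. By concavity again, some sponsor distribution gives ratio at most $\phi(1/2)/\phi(0)=2\sqrt2/3$. □

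## Conclusion

When the sponsored slots are known, choosing organic items before the auction has an explicit worst-case cost. The optimal ratios are $1/\sqrt2$ for one list, $\cos^2(\pi/8)$ in the limit of large menus, and $2\sqrt2/3$ for lotteries. Unknown slots can be absorbed by a polynomial-size menu, but not by one ranking. Three questions remain open:

1. What is the exact ratio for even menu sizes?
2. Can a deterministic polynomial-time algorithm reach $1/\sqrt2$ with one list?
3. What is the correct exponent of $\log k$ in Theorem 6?

## Appendix

### Proof of Lemma 2

Partition the positions $1,2,\dots$ into consecutive blocks, where a block starting at $j$ ends at $j+\lfloor j/M\rfloor$. There are $O(M\log(2k))$ blocks up to position $k$. Let $\mathrm{end}(i)$ be the end of the block containing $i$, so $\mathrm{end}(i)\le i+\lfloor i/M\rfloor$.

Put $\eta=1-1/M$ and $\tau=v_1/(Mk)^2$, and set $v_j=0$ for $j>\ell$. Form a grid from $0$ and the numbers $v_1\eta^h\ge\tau$, for integers $h\ge0$. It has $O(M\log(Mk))$ points. Let $v'_i$ be $v_{\mathrm{end}(i)}$ rounded down to this grid. Then

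$$\eta\,v_{\mathrm{end}(i)}-\tau\le v'_i\le v_i .$$

The vector $v'$ is determined by $\ell$, by $v_1$, and by a monotone map from blocks to grid points. This gives $(Mk)^{O(M)}$ possibilities, all of which we list.

Let $B$ attain $Z=Z_{v,r}$, and put $b=q_v(B)$. Choose a uniformly random residue modulo $M$. Move the items in positions with that residue to the end of the list, obtaining $B'$. Let $b^-$ be the part of $b$ due to the other items.

Such an item, originally in position $j$, is now in a position $i\le j-\lfloor j/M\rfloor$. Hence $\mathrm{end}(i)\le j$ and $v'_i\ge\eta v_j-\tau$. It follows that

$$q_{v'}(B')+\tau\sum_{i\in B}q_i\ge\eta\,b^- .$$

Each item satisfies $f(v_1q_i)\le Z$, so subadditivity gives $f(\tau\sum_{i\in B}q_i)\le Z/M$. By (2),

$$\mathbb Ef(q_{v'}(B')+r)\ge\eta^2f(b+r)-Z/M.$$

Since $s(B')=s(B)$, some outcome has $z_{v',r}(B')\ge(1-3/M)Z$. □

### Proof of Theorem 3

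Let $M=\max\{2,\lceil4/\epsilon\rceil\}$, $\eta=1-1/M$, and $C=5M^2$. Put

$$Z_0=\max_i\bigl[(1-\lambda)s_i+f(v_1q_i)\bigr].$$

Then $Z_0\le Z_r$ for every $r$. We may assume $Z_0>0$, since otherwise all lists have equal utility.

**Step 1: Relaxation.** Define $d_1=1$ and $d_{h+1}=3d_h+C$. Choose $h$ uniformly from $\{1,\dots,M\}$, and put $d=d_h$ and $d'=d_{h+1}$. Among the $\ell$ positions, those up to $d$ form the *head*, those in $(d,d']$ form the *buffer*, and the rest form the *tail*. Each position lies in the buffer with probability at most $1/M$.

A *head piece* assigns distinct items to some of the head positions, possibly none. A *tail piece* $(i,j)$ assigns item $i$ to tail position $j$. For fixed $M$ there are polynomially many pieces. Write $s_\omega$ and $a_\omega$ for the score and exposure of piece $\omega$.

Let $P$ be the polytope of nonnegative weights $x$ on pieces such that:

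- the head pieces have total weight $1$;
- each tail position carries weight at most $\eta$;
- the pieces containing any one item have total weight at most $1$.

Put $s(x)=\sum_\omega x_\omega s_\omega$, and define

$$\Lambda_x(g,t)=\sum_\omega x_\omega\bigl(1-e^{-ta_\omega(g)}\bigr),\qquad F_r(x)=s(x)+\int\bigl(1-e^{-tr(g)}e^{-\Lambda_x}\bigr)d\nu .$$

We compute $x\in P$ such that

$$\langle\nabla F_0(x),y-x\rangle\le Z_0/M\qquad\text{for all }y\in P.\tag{5}$$

On $P$ we have $0\le\Lambda_x\le k$ and $0\le F_0(x)\le s(x)+\int\Lambda_xd\nu\le kZ_0$. The second derivative of $F_0$ along $y-x$ is therefore at least $-\int(\Lambda_y-\Lambda_x)^2d\nu\ge-2k^2Z_0$.

If the inner product in (5) is at least $Z_0/(2M)$, a step of size $1/(4Mk^2)$ toward $y$ gains at least $Z_0/(16M^2k^2)$. Hence the Frank–Wolfe method reaches (5) within $16M^2k^3$ steps, each solving a linear program over $P$.

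It suffices to know the gradient entries $s_\omega+\int e^{-\Lambda_x}(1-e^{-ta_\omega(g)})d\nu$ to within $Z_0/(8Mk)$. Restricting to $ta_\omega(g)\in[\delta^2,\delta^{-2}]$ changes an entry by $O(\delta f(a_\omega))=O(\delta kZ_0)$. The logarithm of the integrand is $O(k)$-Lipschitz in $\ln t$, so a geometric grid of polynomial size gives the required accuracy.

**Step 2: The point $x$ is good for every $r$.** Put $\gamma=e^{-tr(g)}$. For $y\in P$, let $u=1-\gamma+\Lambda_y$. Using $1+\Lambda_x-u\le e^{\Lambda_x-u}$, we obtain

$$\begin{aligned}F_r(x)+\langle\nabla F_0(x),y-x\rangle&=s(y)+\int\bigl[1-e^{-\Lambda_x}(1+\Lambda_x-u)\bigr]d\nu\\&\ge s(y)+\int(1-e^{-u})\,d\nu.\end{aligned}\tag{6}$$

Let $B$ attain $Z_r$. Empty its buffer positions to obtain $B^-$, with exposure $b^-$. Let $y$ give weight $\eta$ to the head piece and each tail piece of $B^-$, and add weight $1-\eta$ to the empty head piece. Then $y\in P$.

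Put $c=b^-+r$. Subadditivity of $\xi\mapsto1-e^{-t\xi}$ gives $u\ge\eta(1-e^{-tc(g)})$. If $Q$ is Poisson with mean one, concavity then gives

$$1-e^{-u}\ge\eta\Bigl(1-\exp\bigl(-(1-e^{-tc(g)})\bigr)\Bigr)=\eta\,\mathbb E\bigl[1-e^{-tQc(g)}\bigr].$$

The right side integrates to $\eta\,\mathbb Ef(Qc)=\eta\alpha f(c)$. Combining (5), (6), and (2), and averaging over $h$, yields

$$\mathbb EF_r(x)\ge\eta^2\alpha Z_r-Z_0/M.\tag{7}$$

**Step 3: Rounding.** Draw a head piece according to $x$. Let $\mu_i$ be the probability that it contains item $i$. Independently for each item outside the drawn piece, assign it tentatively to tail position $j$ with probability $x_{ij}/(1-\mu_i)$, or to no position with the remaining probability. We read $0/0$ as $0$. The expected score is $s(x)$.

Let $X$ be the tentative exposure. We claim that $\mathbb Ee^{-tX(g)}\le e^{-\Lambda_x}$. Fix $(g,t)$, and for items $i$ and head pieces $\omega$ define

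$$\theta_i=\sum_j\frac{x_{ij}}{1-\mu_i}\bigl(1-e^{-tv_jq_i(g)}\bigr),\qquad \xi_\omega=\frac{e^{-ta_\omega(g)}}{\prod_{i\in\omega}(1-\theta_i)} .$$

Head weights are at least tail weights, so $\xi_\omega\le1$. With sums over head pieces,

$$\mathbb Ee^{-tX(g)}=\Bigl(\sum_\omega x_\omega\xi_\omega\Bigr)\prod_i(1-\theta_i)\le\exp\Bigl(-\sum_\omega x_\omega(1-\xi_\omega)-\sum_i\theta_i\Bigr).$$

Also $1-e^{-ta_\omega(g)}\le(1-\xi_\omega)+\sum_{i\in\omega}\theta_i$. Therefore

$$\Lambda_x\le\sum_\omega x_\omega(1-\xi_\omega)+\sum_i\mu_i\theta_i+\sum_i(1-\mu_i)\theta_i,$$

which proves the claim. By (1), the tentative assignment has expected utility at least $F_r(x)$ for every $r$.

**Step 4: Removing collisions.** For a tail position $j$, let $T_j$ count the items with tentative tail position at most $j$. Let $\Delta=\max_j(T_j-j+d)^+$, with $\Delta=0$ if the tail is empty. Sort the tail items by tentative position and discard the first $\Delta$. Put the others in positions $d+1,d+2,\dots$, and fill vacancies with unused items.

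No surviving item moves to a later position, and each discarded item costs at most $Z_0$. It remains to bound $\mathbb E\Delta$.

Condition on the head piece and write $j=d'+j'$. Then $T_j$ is a sum of independent Bernoulli variables. Writing $x_i^{\le j}$ for the weight of item $i$ on tail positions up to $j$, the mean of $T_j$ is at most

$$\sum_i\frac{x_i^{\le j}}{1-\mu_i}\le\sum_i\bigl(x_i^{\le j}+\mu_i\bigr)\le\eta j'+d .$$

Since $j-d=j'+2d+C$ and $e^{1/M}-1\le1/M+1/M^2$,

$$\mathbb E\,e^{(T_j-j+d)/M}\le e^{-j'/M^3-C/M}.$$

Using $\xi^+\le Me^{\xi/M}$ and summing over $j'\ge1$ gives $\mathbb E\Delta\le M^4e^{-5M}\le1/M$. With (7), the final list satisfies $\mathbb Ez_r(A)\ge(\alpha-4/M)Z_r$.

For an unknown layout, run this algorithm on every vector of Lemma 2 and rescale $\epsilon$.

**Hardness.** Barman, Fawzi, and Fermé (2020, Theorem 4 and Table 1) consider choosing $k$ sets from a family over a universe $U$ to maximize

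$$\sum_{g\in U}\sqrt{\#\{\text{chosen sets containing }g\}}.$$

They prove, through a gap reduction, that approximating this within $\alpha+\epsilon$ is NP-hard. Take $\lambda=1$, equal weights, and $p$ uniform on $U$. For each set, create an item with mass $1/|U|$ on each of its elements, and put its remaining mass on one extra class with $p=0$. Our objective is then proportional to theirs. □

### Proof of Theorem 6

**Part (a).** With probability $1/2$, rank the items by score. This ranking has utility at least $\max_Bs(B)$.

Otherwise use a standard doubling construction. For $h=0,1,\dots$, append a set $C_h$ of $2^h$ unranked items that maximizes $f(\sum_{i\in C_h}q_i)$, or all remaining items if there are too few. Truncate the ranking at length $k$.

Given $v$, let $A$ be the prefix shown and put $H=f(q_v(A))$. Let $a_h$ be the part of $q_v(A)$ due to $C_h$, and put $T=\lfloor\log_2\ell\rfloor$. For any organic list $B$, split its items into three groups.

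- Its first item contributes at most $H$, by the choice of $C_0$.
- Items in a position $j\in[2^h,2^{h+1})$, $h\ge1$, that belong to $C_0\cup\dots\cup C_{h-1}$ appear earlier in $A$. Together, over all $h$, they contribute at most $H$.
- For each $h\ge1$, the remaining items in these positions split into two sets of size at most $2^{h-1}$. Both sets were available when $C_{h-1}$ was chosen, and their weights are no larger than those of $C_{h-1}$. They contribute at most $2f(a_{h-1})$.

Cauchy–Schwarz in each class gives $\sum_{h=1}^Tf(a_{h-1})\le\sqrt T\,H$. Hence

$$Z_{v,r}\le\max_Bs(B)+(2+2\sqrt T)H+f(r).$$

The doubling ranking has utility at least $\max\{H,f(r)\}$. So the utilities of the two rankings sum to at least $Z_{v,r}/(3+2\sqrt T)$, which proves (a).

**Part (b).** We use subsets of coordinates with small pairwise intersections, in the spirit of the Ruzsa–Szemerédi-type graphs of Fischer et al. (2002). Let $D$ be a large multiple of $6$, and put

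$$L=2^D,\qquad d=\lfloor2^{D/25}\rfloor,\qquad K=(dL)^2,\qquad k=2K^L .$$

There is a family $\Theta$ of $d$ subsets of $\{1,\dots,D\}$, each of size $D/2$, whose pairwise intersections have size at most $D/3$. Indeed, by Hoeffding's inequality for sampling without replacement, a random such set conflicts with a fixed one with probability at most $e^{-D/36}<1/d$. The family can therefore be built greedily.

*Classes.* For every $\theta\in\Theta$ and $y\in\{0,1\}^\theta$, create a *region* $(\theta,y)$ of $K^L$ classes. Let $p$ be uniform on all these classes. Add one class with $p=0$. All sponsors lie entirely in this class, so they contribute nothing.

*Items.* Label the *phases* $h=1,\dots,L$ by the distinct vectors $u_h\in\{0,1\}^D$. For each $h$ and $\theta$, split the region $(\theta,u_h|_\theta)$ into $K^h$ equal cells. Create one item uniform on each cell, and call these items *bundle* $(h,\theta)$.

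Rescale so that $w_j=1/j$ and $f(a)=\sum_g\sqrt{a(g)/K^L}$, where the sum is over the classes in regions. A phase-$h$ item in a slot of weight $w$ then has value $\sqrt{wK^{-h}}$ on its own.

*Auction outcome.* Draw $\theta\in\Theta$ uniformly, and fix the coordinates outside $\theta$ uniformly at random. Let $S$ be the set of $2^{D/2}$ phases whose labels agree with the fixed coordinates. The organic slots are the intervals $I_h=(K^h,2K^h]$ for $h\in S$.

Placing bundle $(h,\theta)$ in $I_h$ fills a different region for each $h\in S$. Each region has value at least $1/\sqrt2$, so the optimum is at least $2^{D/2}/\sqrt2$.

Now fix a ranking. Items shown in $I_h$ have rank at most $2K^h$ and weight at most $K^{-h}$. By subadditivity, we may bound four groups of shown items separately.

1. *Items in the interval of an earlier phase than their own.* Each interval contributes at most $K^hK^{-h/2}K^{-(h+1)/2}=K^{-1/2}$. The total is at most $1$.

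2. *Items in the interval of a later phase than their own.* Phase $h$ has $dK^h$ items, which contribute at most $dK^{-1/2}$. The total is at most $1$.

3. *Items of bundle $(h,\theta)$ in $I_h$.* Let $y_{h\theta}K^h$ be the number of items of this bundle among the first $2K^h$ ranks. Then $\sum_{\theta}y_{h\theta}\le2$ for every $h$, and this group contributes at most $\sum_{h\in S}y_{h\theta}$. Given $\theta$, each phase lies in $S$ with probability $2^{-D/2}$. The expected contribution is at most $2\cdot2^{D/2}/d$.

4. *Items of bundle $(h,\theta')$ in $I_h$, with $\theta'\ne\theta$.* Each such bundle adds at most $K^{-L}$ to each class of its region. Fix $\theta'$ and put $c=|\theta\cap\theta'|\le D/3$. The phases of $S$ reach $2^c$ regions of type $\theta'$, each $2^{D/2-c}$ times. They contribute at most $2^c\sqrt{2^{D/2-c}}\le2^{5D/12}$. Since $d^2\le2^{D/12}$, the total over $\theta'$ is at most $2^{D/2}/d$.

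Thus every ranking, and hence every random ranking, has expected utility at most $2+3\cdot2^{D/2}/d\le5\cdot2^{D/2}/d$. Some auction outcome gives ratio at most $5\sqrt2/d$. Finally, $\log_2k\le3D\,2^D$, so $d\ge(\log_2k)^{1/26}$ for large $D$. □
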